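# Achieving the Optimal List Size for Corner Points and Bases of Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Ye (2024) learn a constrained Markov decision process (CMDP) by first committing to one optimal corner of its linear program (LP). Even for a degenerate LP, their procedure returns one fixed basis with high probability, once the sample size exceeds a threshold that depends on unknown gaps. We ask what remains of this property without any gap: how short a list of $\varepsilon$-optimal answers can a learner be confined to on every instance? For $S$ states, $A$ actions and $K$ constraints, let $m=S+K$ and $d=S(A-1)$. For all $\varepsilon$ below an explicit threshold, the optimal list size is exactly $m+d$ for a solution of the LP and exactly $m(d+1)$ for a corner point. The first number counts the variables of the LP, and the second counts the entries of its simplex tableau. The product persists when only the index sets of a basis are reported, in which case the optimal list size is $\tilde\Theta(md)$. The upper bounds use polynomially many samples and polynomial time. The lower bounds hold for adaptive learners with unlimited samples.

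**Keywords:** constrained MDP, optimal basis, degeneracy, list replicability, fixed-point theorem

## 1. Introduction

Constrained Markov decision processes model sequential decisions under resource or safety budgets. An optimal policy can be read from an LP over occupancy measures (Altman 1999). The corner points of this LP are especially useful. A corner randomizes no more often than it has binding constraints (Ross 1989), and its basis tells the decision maker which actions to use and which resources are bottlenecks.

Jiang and Ye (2024) build a learning algorithm around these objects. They identify one optimal basis from samples and then work only with that basis. Their Theorem 2 asserts more than optimality: with high probability the output is one particular basis, even when many are optimal. Independent runs therefore agree. The sample size needed for this depends on gaps between corners and on singular values, which can be arbitrarily small.

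This raises a question. If we accept $\varepsilon$-optimal corners but assume no gap, can a learner still commit to one corner? If not, how many corners must it be allowed to choose among? We determine this number exactly.

### 1.1 Main Results and Contributions

We use the notion of list replicability. A learner has list size $L$ if every instance has a list of $L$ correct answers that contains the learner's output with high probability. Let $d=S(A-1)$. Let $u=S+K$ if the transition kernel is unknown, and let $u=1+K$ if only the rewards and costs are unknown. For small $\varepsilon$ we prove the following.

| Output | Optimal list size |
|---|---|
| an $\varepsilon$-optimal solution of the LP | exactly $u+d$ |
| an $\varepsilon$-optimal corner point | exactly $u(d+1)$ |
| the index sets of an $\varepsilon$-optimal basis | between $\Omega\big(ud/\log(4d(K+1))\big)$ and $3u(d+1)$ |

For a fixed discount factor, the threshold on $\varepsilon$ is inverse polynomial in the problem size.

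First, insisting on a corner turns a sum into a product. The best probability with which two independent runs can be guaranteed to return the same corner is exactly $1/(u(d+1))$. This covers all stopping rules, including rules that double the sample size until the output appears stable.

Second, the product is not caused by reporting real numbers. Consider one state with $n$ actions and $n$ constraints. A full numerical solution, including every slack, can be confined to $2n$ possibilities. A basis, which is only a pair of index sets, needs $\Omega(n^2/\log n)$. The difficulty in proving this is that a basis with many actions does not reveal which action makes a given constraint bind. We control this ambiguity by arranging the costs along a dense bipartite graph with no large complete subgraph.

Third, we give an algorithm that attains the exact bounds without Slater's condition or any non-degeneracy assumption. It rounds a simplex tableau jointly with one regularized solution. It then moves to a corner without looking at the rewards again.

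### 1.2 Further Related Work

Basis identification from samples appears in Li, Sun and Ye (2021) under non-degeneracy, in Jiang and Ye (2024) for CMDPs, and in Jiang and Zhang (2026) for bilinear saddle points. Zhou, Wei and Ying (2023) identify CMDP policies with few randomized decisions, and Tang et al. (2024) identify the optimal support of a constrained bandit. The identification guarantees in these works depend on instance parameters.

Replicability with shared randomness was introduced by Impagliazzo et al. (2022), and was studied for MDPs by Karbasi et al. (2023) and Eaton et al. (2023). List replicability is due to Dixon et al. (2023) and Chase, Moran and Yehudayoff (2023). The closest work to ours is Zhang et al. (2025). It gives polynomial list sizes for policies in unconstrained tabular MDPs, with a lower bound that is linear in the number of state-action pairs. To our knowledge, list sizes for LP corners and bases have not been studied.

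We borrow several ideas. Dixon et al. showed that estimating $D$ means has list size $D+1$, and our Lemma 3 is a version of their upper bound. They and Chase et al. introduced fixed-point arguments for list lower bounds. Our Lemma 4 is a set-valued version of the Knaster–Kuratowski–Mazurkiewicz argument. Embedding a bandit in a tree-shaped MDP is standard, and the graph in Theorem 3 comes from the probabilistic method of Erdős (1947).

### 1.3 Roadmap

Sections 2 and 3 define the problem. Section 4 constructs the estimates and Section 5 presents the algorithm. Section 6 gives the upper and lower bounds, and Section 7 gives two extensions. Complete proofs are in the appendices.

## 2. Preliminaries

A CMDP has $S\ge1$ states, $A\ge2$ actions and $K\ge0$ constraints. The discount factor $\gamma\in(0,1)$, the initial distribution $\mu_1$ and the budgets $\alpha\in[0,1]^K$ are known. Discounted totals are multiplied by $1-\gamma$. We assume only that some policy meets the budgets.

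A query to the generative model at $(s,a)$ returns a next state drawn from $P(\cdot|s,a)$, a reward in $[0,1]$ and $K$ costs in $[0,1]$. The mean rewards form a vector $r$, and the mean costs form a $K\times SA$ matrix $C$. Both are unknown. We treat unknown and known $P$ together.

Fix $S,A,K,\gamma$ and a notion of correct output. The **list number** is the least $L$ for which the following holds. For every $\delta>0$ there is an algorithm such that every instance has a set of at most $L$ correct outputs containing the algorithm's output with probability at least $1-\delta$. Algorithms may randomize, query adaptively and stop whenever they choose.

### 2.1 Notations

Write $H=1/(1-\gamma)$, $m=S+K$, $d=S(A-1)$ and $n=m+d=SA+K$. As above, $u=m$ for an unknown kernel and $u=K+1$ for a known kernel. For a matrix, $\|\cdot\|_1$ is the largest $\ell_1$ norm of a column. For a set $\mathcal I$ of state-action pairs, $\mathcal S(\mathcal I)$ is the set of states that occur in it, and $q(\mathcal I)=\sum_{i\in\mathcal I}q_i$.

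## 3. Problem Reformulation and Overview of Our Approach

Let $B(s,(s',a))=\mathbb 1\{s=s'\}-\gamma P(s|s',a)$ and $\mu=(1-\gamma)\mu_1$. The occupancy measures of policies form the polytope $\mathcal Q=\{q\ge0:Bq=\mu\}$, and each has total mass one. With slack variables $p$, the CMDP is

$$V=\max\{r^\top q:\ Bq=\mu,\ Cq+p=\alpha,\ q\ge0,\ p\ge0\}.\tag{1}$$

This LP has $m$ rows and $n$ variables.

Any $q\ge0$ induces a policy $\pi(a|s)\propto q(s,a)$, chosen arbitrarily at states of zero mass. Its occupancy measure $q^\pi$ satisfies

$$\|q-q^\pi\|_1\le H\|Bq-\mu\|_1.\tag{2}$$

Indeed, $Bq-\mu$ is obtained by applying $I-\gamma P_\pi^\top$ to the difference of the two state marginals, and $\|(I-\gamma P_\pi^\top)^{-1}\|_1\le H$.

### 3.1 Solutions, Corners and Bases

Let $0<\varepsilon\le1$. Call $q\in\mathcal Q$ *$\varepsilon$-optimal* if $r^\top q\ge V-\varepsilon$ and $Cq\le\alpha+\varepsilon\mathbf 1$. For a set $\mathcal I$ of pairs and a set $\mathcal J\subseteq[K]$ of constraints, consider the condition

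$$|\mathcal I|\le|\mathcal S(\mathcal I)|+|\mathcal J|.\tag{3}$$

It says that there are no more randomizations than binding constraints.

**Definition 1.**

1. An **$\varepsilon$-solution** is a vector $(\hat q,\hat p)\ge0$ for which some $\varepsilon$-optimal $q$ satisfies $\|\hat q-q\|_1\le\varepsilon$ and $\|\hat p-(\alpha-Cq)\|_\infty\le\varepsilon$.
2. An **$\varepsilon$-corner** is an $\varepsilon$-solution for which $\mathcal I=\operatorname{supp}\hat q$ and $\mathcal J=\{k:\hat p_k=0\}$ satisfy (3).
3. An **$\varepsilon$-basis** is a pair $(\mathcal I,\mathcal J)$ that satisfies (3) and two further conditions.
   - Some $\varepsilon$-optimal $q$ has $q(\mathcal I^c)\le\varepsilon$ and $(Cq)_k\ge\alpha_k-\varepsilon$ for all $k\in\mathcal J$.
   - Every state in $\mathcal S(\mathcal I)$ can be reached from $\mu_1$ with positive probability using only pairs in $\mathcal I$.

In each case we call $q$ a *witness*. The three list numbers are denoted $L_{\rm sol}$, $L_{\rm corner}$ and $L_{\rm basis}$.

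**Remark 1.** These definitions relax the exact notions. If $q\in\mathcal Q$ has support $\mathcal I$, then the rows of $B$ outside $\mathcal S(\mathcal I)$ vanish on the columns $\mathcal I$. Linear independence of the support columns therefore gives (3) at every vertex of (1). For the same reason, a basis $(\mathcal I^*,\mathcal J_1^*,\mathcal J_2^*)$ in Lemma 1 of Jiang and Ye gives an $\varepsilon$-basis $(\mathcal I^*,\mathcal J_1^*)$ for every $\varepsilon$. Reachability is what we retain of their requirement that all variables in $\mathcal I^*$ be positive. We do not require nonsingularity at the true instance. Our lower bounds also apply to learners that achieve it.

### 3.2 Overview of Our Approach

A regularized solution depends continuously on the instance. It has $u+d-1$ free coordinates, so rounding it gives a list of size $u+d$.

A corner cannot be chosen continuously. Near a tie, a learner may be forced to hesitate among $d+1$ corners. Each of them has $u-1$ coordinates that can be varied independently of the other corners. These coordinates add $(u-1)(d+1)$ dimensions to the $d$ dimensions of the tie, for a total of $u(d+1)-1$.

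For the upper bound, we find a continuous summary of exactly this dimension from which a corner can be computed. For the lower bound, we construct a simplex of instances of this dimension on which every correct output names a nonzero coordinate of the instance.

## 4. Constructing the Estimates

Set
$$\eta=\varepsilon/6,\qquad \Lambda=\lceil10nH/\eta\rceil,\qquad \tau=\Lambda^{-4},\qquad \nu=\Lambda^{-8}.$$
We relax the right-hand side so that every state is visited and strict feasibility holds. Define
$$M=\begin{pmatrix}B&0\\ C&I\end{pmatrix},\qquad b=\begin{pmatrix}(1-\eta)\mu+\eta(1-\gamma)\mathbf 1/S\\ \alpha+2\eta\mathbf 1\end{pmatrix}.$$
With $x=(q,p)$, let $V'=\max\{r^\top q:Mx=b,\ x\ge0\}$.

**The tableau.** Fix one reference action at each state. These $S$ pairs and the $K$ slacks are the *reference variables*, with columns $M_0$. The other $d$ variables are denoted $z$, with columns $M_1$. The matrix $M_0$ is block triangular with diagonal blocks $I-\gamma P_0^\top$ and $I$, where $P_0$ is the kernel of the reference policy. It is therefore invertible on every instance. Define
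$$T=[\,T_1\mid T_0\,]=M_0^{-1}[\,M_1\mid b\,]\in\mathbb R^{m\times(d+1)}.$$
The system $Mx=b$ reads $x_{\rm ref}=T_0-T_1z$. The block form gives

$$\|M\|_1\le n,\qquad\|M_0^{-1}\|_1\le nH,\qquad\|T\|_1\le\Lambda^2.\tag{4}$$

Each column of $B$ sums to $1-\gamma$, as does the first block of $b$. Hence the first $S$ rows of $T$ add up to the all-ones row. If $P$ is known, then all of these $S$ rows are known. In either case $T$ is determined by its last $u-1$ rows, which we call its *free rows*.

**The anchor.** Let $\mathcal X=\{(q,p)\ge0:\|q\|_1=1,\ p\le2\cdot\mathbf 1\}$. The *anchor* $x^\dagger$ is the unique maximizer over $\mathcal X$ of
$$F(x)=r^\top q-\Lambda\|Mx-b\|_1-\nu\|x\|_2^2.$$
Its non-reference part is $z^\dagger$.

**Lemma 1.** *We have $V'\ge V-\eta$. There are vectors $y$ and $w\ge0$, with $\|y\|_\infty\le\Lambda-1$, such that*

$$r^\top q=V'+y^\top(Mx-b)-w^\top x\quad\text{for all }x=(q,p),\tag{5}$$

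$$w^\top x^\dagger+\|Mx^\dagger-b\|_1\le\Lambda\nu.\tag{6}$$

Let $\bar r,\bar C,\bar P$ be the empirical estimates, with $\bar P=P$ if the kernel is known. Let $\bar T$ and $\bar x^\dagger$ be computed from them.

**Lemma 2.** *If every entry of $(\bar r,\bar C,\bar P)$ has error at most $\xi\le1$, then every entry of $(\bar T,\bar x^\dagger,\bar P)$ has error at most $\Lambda^5\sqrt\xi$.*

Both lemmas are proved in Appendix A.

## 5. Algorithm Design

### 5.1 Rounding a Summary

For $\zeta\in\mathbb R^D$ and a scalar $U\in[0,1)$, let $R_U(\zeta)=\nu\lfloor\zeta/\nu+U\mathbf 1\rfloor$. Let $\operatorname{Round}(\zeta)$ be the most likely value of $R_U(\zeta)$ for uniform $U$, with ties broken lexicographically.

**Lemma 3.** *The set $\{R_U(\zeta):0\le U<1\}$ has at most $D+1$ elements, each within $\nu$ of $\zeta$ in every coordinate. It contains $\operatorname{Round}(\bar\zeta)$ whenever $\|\bar\zeta-\zeta\|_\infty\le\nu/(D+1)^2$.*

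The proof is in Appendix B.

### 5.2 Our Formal Algorithm

**Algorithm 1 (tableau rounding).**

1. Query each pair $N_0=\lceil\Lambda^{68}\log(2SA(m+1)/\delta)\rceil$ times. Compute $\bar T$ and $\bar x^\dagger$.
2. Apply $\operatorname{Round}$ to the summary that consists of $\bar z^\dagger$ and the free rows of $\bar T$. Restore the other rows, from the row-sum identity if $P$ is unknown and from $P$ otherwise. This gives $\tilde z$ and $\tilde T$.
3. Let $\tilde x$ have reference part $\tilde T_0-\tilde T_1\tilde z$ and non-reference part $\tilde z$. Set $x'=(\tilde x-2\tau\mathbf 1)_+$.
4. Let $\tilde M=[\,I\mid\tilde T_1\,]$, with the reference variables listed first. By a fixed deterministic rule, find a vertex $\hat x$ of
$$\{x\ge0:\ \tilde Mx=\tilde Mx',\ \operatorname{supp}x\subseteq\operatorname{supp}x'\}.$$
5. Output $\hat x=(\hat q,\hat p)$.

Steps 3–5 use only the rounded summary and known data. They do not need the rewards because, by (6), every variable that survives Step 3 has a small reduced cost $w_i$.

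**Variant for solutions.** In Step 2, round only $\bar z^\dagger$ and the $u-1$ reference coordinates of $\bar x^\dagger$ that belong to free rows. Recover the rest of $\tilde x$ from $\mathbf 1^\top q=1$ if $P$ is unknown, and from the known rows of $T$ otherwise. Output $x'=(\tilde x-2\tau\mathbf 1)_+$.

**Variant for bases.** If $P$ is unknown, append $\bar P$ to the summary and let $\tilde P$ be its rounded value. Otherwise let $\tilde P=P$. Call a transition *confirmed* if $\tilde P(s'|s,a)>\nu$. Keep the states that can be reached from $\mu_1$ through confirmed transitions of pairs in $\operatorname{supp}\hat q$. Output the set $\mathcal I$ of pairs in $\operatorname{supp}\hat q$ at these states, together with $\mathcal J=\{k:\hat p_k=0\}$.

## 6. Theoretical Analysis

### 6.1 Upper Bounds

**Theorem 1.** *On every feasible CMDP, with probability at least $1-\delta$, Algorithm 1 returns one of at most $u(d+1)$ $\varepsilon$-corners determined by the instance. The policy induced by this corner is $\varepsilon$-optimal. With the same probability, the two variants return one of at most $u+d$ $\varepsilon$-solutions and one of at most $3u(d+1)$ $\varepsilon$-bases.*

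The proof is in Appendix C.1. The computation consists of one convex quadratic program, sorting and linear algebra. We have not tried to reduce the exponent in $N_0$.

### 6.2 Lower Bounds

Let $\Delta_E$ be the probability simplex on a finite set $E$. Consider CMDPs $\mathcal M_\lambda$, for $\lambda\in\Delta_E$, with the same known data. Suppose that their rewards and costs are independent Bernoulli variables and that their parameters are continuous in $\lambda$.

A *certificate of size $t$* assigns to each output $o$ a set $\chi(o)\subseteq E$ with at most $t$ elements, such that
$$o\text{ is correct for }\mathcal M_\lambda\quad\Longrightarrow\quad\lambda_e>0\text{ for some }e\in\chi(o).$$

**Lemma 4.** *If there is a certificate of size $t$, then for every algorithm there is an $\mathcal M_\lambda$ on which no correct output has probability greater than $t/|E|$. Consequently, the list number is at least $|E|/t$.*

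Define
$$h=1+\lceil\log_AS\rceil,\qquad g=\frac{\gamma^{h-1}}{h},\qquad t_0=\lceil\log_2(4d(K+1))\rceil,\qquad\varepsilon_0=\frac{\gamma(1-\gamma)g^2}{1600\,Sd^2}.$$

**Theorem 2.** *Let $\varepsilon\le\varepsilon_0$. For every algorithm there is a strictly feasible CMDP on which no $\varepsilon$-corner is returned with probability greater than $1/(u(d+1))$. The same statement holds for $\varepsilon$-solutions with $1/(u+d)$. Hence*
$$L_{\rm corner}=u(d+1),\qquad L_{\rm sol}=u+d.$$

**Theorem 3.**

(a) *If $\varepsilon\le g/(48t_0)$, then $L_{\rm basis}\ge(K+1)d/(2t_0)$. This holds even with a known kernel and without the reachability condition.*

(b) *If the kernel is unknown and $\varepsilon\le\varepsilon_0$, then $L_{\rm basis}\ge Sd/4$.*

*In both models, for $\varepsilon$ below both thresholds,*
$$\frac{ud}{2t_0+4}\le L_{\rm basis}\le3u(d+1).$$

For one state we have $g=1$, so part (a) already applies at inverse logarithmic accuracy.

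*Sketch of proof.* We use a tree-shaped MDP whose occupancy polytope is a simplex with $d+1$ vertices, one per leaf. Each leaf receives its own parameters, and its reward is the largest of them. A corner must choose a leaf with high reward, and its coordinates then reveal a positive parameter of that leaf. This gives a certificate of size one.

A basis instead names some leaves and some binding constraints. If it names few constraints, then (3) allows only few leaves. If it names many constraints, then few leaves can come close to exhausting all of them, by our choice of the costs. Either way, at most $t_0$ leaves can be responsible for the first binding constraint. The full proofs are in Appendices C.2–C.5.

**Corollary 1.** *Let $\varepsilon\le\varepsilon_0$. The supremum over algorithms of the worst-case probability that two independent runs return the same $\varepsilon$-corner is $1/(u(d+1))$.*

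*Proof.* This probability is $\sum_o\mathbb P(o)^2$, summed over correct outputs. Theorem 2 bounds it by $1/(u(d+1))$ on some instance. Theorem 1 and the Cauchy–Schwarz inequality give at least $(1-\delta)^2/(u(d+1))$ on every instance. ∎

## 7. Extensions

### 7.1 Off-policy and On-policy Learning

A generative model can simulate any trajectory, so all our lower bounds hold for off-policy and on-policy learners. Theorem 1 holds for any behavior policy that almost surely visits every pair $N_0$ times. One uses the first $N_0$ observations at each pair.

### 7.2 Shared Randomness

List size is closely related to the amount of shared randomness that replication needs (Dixon et al. 2023, Hopkins and Moran 2025). For corners this gives the following.

**Proposition 1.** *Let $\varepsilon\le\varepsilon_0$, and let two runs share $j$ random bits but use independent samples. For every algorithm there is an instance on which they return the same $\varepsilon$-corner with probability at most $2^j/(u(d+1))$. Conversely, some algorithm achieves probability at least $1-u(d+1)2^{-j}-2\delta$ on every instance, with $\operatorname{poly}(\Lambda,2^j,\log(1/\delta))$ samples.*

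Thus $\log_2(u(d+1))+O(1)$ shared bits are necessary and sufficient for agreement with probability $3/4$. The proof is in Appendix D.

## 8. Concluding Remarks

Without a gap, a learner cannot commit to one optimal corner of a CMDP. With an unknown kernel, the shortest list it can commit to has as many elements as the simplex tableau has entries. Reporting only the basis saves at most a logarithmic factor.

Three questions remain open. The first is whether that logarithm is necessary when $K\gg S$. The second is the optimal sample complexity at the optimal list size. The third is the list number of bases when $1\le K\ll S$, the kernel is unknown and the reachability condition is dropped, since Theorem 3(b) uses that condition.

## Appendix A. Missing Proofs in Section 4

### A.1 Proof of Lemma 1

Mix an optimal solution of (1), with weight $1-\eta$, and any occupancy measure for the uniform initial distribution, with weight $\eta$. The result is feasible for the relaxed LP. Its reward is at least $V-\eta$, and each of its slacks is at least $\eta$.

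Let $y=(y^B,y^C)$ be an optimal dual solution of the relaxed LP, and let $w=M^\top y-(r,0)\ge0$. Strong duality gives (5). The slack part of $w$ is $y^C$. Evaluating (5) at the feasible point above gives $\eta\|y^C\|_1\le1$.

An optimal solution of the relaxed LP uses some action at every state. By complementary slackness, $y^B$ is the unnormalized value function of a deterministic policy for the reward $r-C^\top y^C$. This reward is at most $1/\eta$ in absolute value. Hence $\|y\|_\infty\le H/\eta\le\Lambda-1$.

Equation (5) now gives $F(x^\dagger)\le V'-w^\top x^\dagger-\|Mx^\dagger-b\|_1$. An optimal solution of the relaxed LP lies in $\mathcal X$ and has squared Euclidean norm at most $4n\le\Lambda$. Thus $F(x^\dagger)\ge V'-\Lambda\nu$, which proves (6). ∎

### A.2 Proof of Lemma 2

Let $\bar F$ be the empirical objective. On $\mathcal X$ we have $|\bar F-F|\le\xi+\Lambda m\xi\le\Lambda^2\xi/2$. Strong concavity gives
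$$\nu\|\bar x^\dagger-x^\dagger\|_2^2\le F(x^\dagger)-F(\bar x^\dagger)\le\Lambda^2\xi.$$
Hence $\|\bar x^\dagger-x^\dagger\|_2\le\Lambda^5\sqrt\xi$.

The bounds (4) also hold for the empirical model, and
$$\bar T-T=\bar M_0^{-1}\big([\,\bar M_1-M_1\mid0\,]-(\bar M_0-M_0)T\big).$$
Therefore $\|\bar T-T\|_1\le nH\cdot m\xi(1+\Lambda^2)\le\Lambda^4\xi$. The claim for $\bar P$ is immediate. ∎

## Appendix B. Missing Proofs in Section 5

### B.1 Proof of Lemma 3

As $U$ runs through $[0,1)$, each coordinate of $R_U(\zeta)$ jumps at most once and stays within $\nu$ of the corresponding coordinate of $\zeta$. So there are at most $D+1$ values.

For uniform $U$,
$$\mathbb P\big(R_U(\bar\zeta)\ne R_U(\zeta)\big)\le\|\bar\zeta-\zeta\|_1/\nu<1/(D+1).$$
The most likely value of $R_U(\bar\zeta)$ has probability at least $1/(D+1)$. It must therefore equal $R_U(\zeta)$ for some $U$. ∎

## Appendix C. Missing Proofs in Section 6

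### C.1 Proof of Theorem 1

**List size.** By Hoeffding's inequality, all estimates have error at most $\Lambda^{-34}$ with probability at least $1-\delta$. By Lemma 2, the summary then has error at most $\Lambda^{-12}$ in each coordinate.

The summary for corners has dimension $d+(u-1)(d+1)=u(d+1)-1$. The summary for solutions has dimension $u+d-1$. For bases with an unknown kernel, we add $S^2A\le2ud$ coordinates to the summary for corners. In every case the dimension $D$ satisfies $D+1\le3n^2\le\Lambda^2$, so Lemma 3 applies. The output is a function of the rounded summary, which gives the three list sizes.

It remains to prove correctness whenever the rounded summary is within $\nu$ of the true one in each coordinate.

**Reconstruction.** We have $\|\tilde T-T\|_1\le2m\nu\le\Lambda\nu$, $\|\tilde z-z^\dagger\|_1\le\Lambda\nu$ and $\|\tilde z\|_1\le2$. Also,
$$x^\dagger_{\rm ref}=T_0-T_1z^\dagger+M_0^{-1}(Mx^\dagger-b).$$
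By (4) and (6),
$$\|\tilde x-x^\dagger\|_1\le(\Lambda^3+\Lambda^2+4\Lambda)\nu\le\tau.$$
The same bound holds in the variant for solutions.

It follows that $0\le x'\le x^\dagger$ and $\|x'-x^\dagger\|_1\le3n\tau$. If $x_i'>0$, then $x_i^\dagger>\tau$, and (6) gives $w_i\le\Lambda^{-3}$.

**Moving to a vertex.** Summing the first $S$ rows of $\tilde M\hat x=\tilde Mx'$ gives $\|\hat q\|_1=\|q'\|_1\le1$. Moreover,
$$M(\hat x-x')=M_0(T_1-\tilde T_1)(\hat z-z').$$
Hence
$$\|M\hat x-b\|_1\le2n\Lambda\nu+3n^2\tau+\Lambda\nu\le\Lambda^{-2}.$$
In particular, each slack is at most $2$, so $\|\hat x\|_1\le\Lambda$. Since $\operatorname{supp}\hat x\subseteq\operatorname{supp}x'$, equation (5) gives
$$r^\top\hat q\ge V'-\Lambda^{-1}-\Lambda^{-2}\ge V-2\eta.$$
The residual and reward bounds also hold with $x'$ in place of $\hat x$.

**The witness.** Let $q$ be the true occupancy measure of the policy induced by $\hat q$. By (2),
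$$\|q-\hat q\|_1\le H\big(\Lambda^{-2}+2\eta(1-\gamma)\big)\le3\eta.$$
Therefore $r^\top q\ge V-5\eta$ and
$$\|\hat p-(\alpha-Cq)\|_\infty\le\Lambda^{-2}+2\eta+3\eta\le\varepsilon.$$
Since $\hat p\ge0$, the measure $q$ is $\varepsilon$-optimal. Thus $\hat x$ is an $\varepsilon$-solution, and so is $x'$ by the same argument.

Every state satisfies $\sum_a\hat q(s,a)\ge(B\hat q)_s\ge\eta(1-\gamma)/S-\Lambda^{-2}>0$. The vertex $\hat x$ has at most $S+K$ nonzero coordinates. These two facts give (3), so $\hat x$ is an $\varepsilon$-corner.

**Bases.** Confirmed transitions have positive true probability, which gives reachability. Removing all pairs at a state preserves (3). An unconfirmed transition has probability at most $2\nu$. The policy therefore leaves the kept states with probability at most $2S\nu$ per step, and $q(\mathcal I^c)\le2S\nu H\le\varepsilon$. Finally, $\hat p_k=0$ implies $(Cq)_k\ge\alpha_k-\varepsilon$. ∎

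### C.2 Proof of Lemma 4

Let $L=\lceil|E|/t\rceil$. Suppose that on every $\mathcal M_\lambda$ some correct output has probability greater than $1/L$.

The probability $\mathbb P_\lambda(o)$ is a sum, over finite transcripts, of nonnegative continuous functions of $\lambda$. It is therefore lower semicontinuous. Hence the sets
$$U_o=\{\lambda:\ \mathbb P_\lambda(o)>1/L\text{ and }\lambda_e>0\text{ for some }e\in\chi(o)\}$$
form an open cover of $\Delta_E$. Each point lies in at most $L-1$ of them. Choose a finite subcover and closed sets $F_o\subseteq U_o$ that still cover $\Delta_E$.

Define
$$\psi_e(\lambda)=\operatorname{dist}\Big(\lambda,\bigcup_{o:\,e\in\chi(o)}F_o\Big),$$
where the distance to the empty set is $1$. At most $(L-1)t<|E|$ coordinates of $\psi(\lambda)$ vanish. Thus $\psi/\|\psi\|_1$ maps $\Delta_E$ continuously to itself, and Brouwer's theorem gives a fixed point $\lambda$.

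This point lies in some $F_o$. For each $e\in\chi(o)$ we then have $\psi_e(\lambda)=0$, and so $\lambda_e=0$. This contradicts $F_o\subseteq U_o$.

Finally, a list of size at most $L-1$ with failure probability $\delta<1/L$ contains an output of probability greater than $1/L$. So the list number is at least $L$. ∎

### C.3 The Tree Construction

Number the states $0,\dots,S-1$ and the actions $1,\dots,A$. The process starts at the root $0$. If $As+a\le S-1$, the pair $(s,a)$ is a *link*: it moves to state $As+a$ and has zero reward and zero costs. The other $d+1$ pairs are *leaves*. In the *plain tree*, every leaf returns to the root.

A state at depth $j\ge1$ has index at least $A^{j-1}$. So the path from the root through a leaf $\ell$ has $h_\ell\le h$ pairs. Let $v_\ell$ be the occupancy measure of repeating this path. Every pair on the path has mass at least
$$g_\ell:=v_\ell(\ell)=\frac{\gamma^{h_\ell-1}}{1+\gamma+\dots+\gamma^{h_\ell-1}}\ge g.$$

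The flow equations at the non-root states determine the link masses linearly from the leaf masses. Hence every occupancy measure of the plain tree has the form $q=\sum_\ell\phi_\ell v_\ell$, where $\phi_\ell=q(\ell)/g_\ell$ defines a probability vector.

Let $\mathcal C(\mathcal I)$ be the set of leaves whose entire path lies in $\mathcal I$. Then

$$|\mathcal C(\mathcal I)|\le1+|\mathcal I|-|\mathcal S(\mathcal I)|,\qquad\sum_{\ell\notin\mathcal C(\mathcal I)}\phi_\ell\le q(\mathcal I^c)/g.\tag{7}$$

The first bound counts the leaves of the subtree spanned by $\mathcal C(\mathcal I)$. The second holds because $v_\ell(\mathcal I^c)\ge g$ for $\ell\notin\mathcal C(\mathcal I)$.

In each family below, $E$ consists of pairs $(\ell,i)$, where $\ell$ is a leaf and $i$ is a label. The label $*$ is a dummy label that affects only the reward. For $\lambda\in\Delta_E$, put
$$\theta=\lambda/\|\lambda\|_\infty,\qquad\rho_\ell=\max_i\theta_{\ell,i},$$
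with $\theta_{\ell,i}=0$ for $(\ell,i)\notin E$. Leaf $\ell$ has mean reward $(g/g_\ell)\rho_\ell$. Some leaf has $\rho_\ell=1$. Outputs that are never correct in the family receive the empty certificate.

### C.4 Proof of Theorem 2

**The family.** Let $\kappa=1/(28d)$ and $\beta=\kappa g/(2SH)$. Then $\varepsilon\le\kappa\gamma\beta g\le\kappa g/2$.

The labels are $*$, the $K$ constraints and, if the kernel is unknown, the $S-1$ non-root states. There are $u$ labels. Let $E$ contain all $u(d+1)$ pairs of a leaf and a label.

Leaf $\ell$ has mean cost $(g/g_\ell)\theta_{\ell,k}/2$ for constraint $k$, and every budget is $1$. Thus every slack is at least $1/2$. If the kernel is unknown, leaf $\ell$ moves to each non-root state $s$ with probability $\beta(g/g_\ell)\theta_{\ell,s}$, and otherwise returns to the root.

By (2), the occupancy measures of one policy in $\mathcal M_\lambda$ and in the plain tree differ by at most $2S\beta H=\kappa g$ in $\ell_1$ norm. In particular, $V\ge g(1-\kappa)$.

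**Reading an output.** Let $(\hat q,\hat p)$ be an $\varepsilon$-solution with witness $q$. Let $q^\circ=\sum_\ell\phi_\ell v_\ell$ be the occupancy measure in the plain tree of the policy induced by $q$. Then

$$\sum_\ell\Big|\frac{q(\ell)}{g_\ell}-\phi_\ell\Big|\le\kappa,\qquad\sum_\ell\phi_\ell(1-\rho_\ell)\le3\kappa.\tag{8}$$

The second bound follows from the first and from $r^\top q\ge g(1-2\kappa)$.

Define the following functions of the output alone:
$$\hat\phi_\ell=\frac{\hat q(\ell)}{g_\ell},\qquad f_k=\frac{2(1-\hat p_k)}{g},\qquad f_s=\frac{\sum_a\hat q(s,a)-\gamma\,\hat q(\text{link into }s)}{\gamma\beta g}.$$
If the output were exactly the witness with its slacks, the cost and flow equations would give $f_i=\sum_\ell\theta_{\ell,i}\,q(\ell)/g_\ell$ for each label $i\ne*$. Using the actual output changes each $f_i$ by at most $\kappa$. Therefore

$$\|\hat\phi-\phi\|_1\le2\kappa,\qquad\Big|f_i-\sum_\ell\phi_\ell\theta_{\ell,i}\Big|\le2\kappa\quad(i\ne*).\tag{9}$$

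Let $\hat\imath$ be the first label $i\ne*$ with $f_i\ge1/2$, and let $\hat\imath=*$ if there is none.

*Claim: if $\phi_\ell\ge3/4$, then $\theta_{\ell,\hat\imath}>0$.*

If $\hat\imath\ne*$, then (9) gives $\theta_{\ell,\hat\imath}\ge1/2-2\kappa-1/4>0$. If $\hat\imath=*$, then (9) gives $\theta_{\ell,i}<\frac43(\frac12+2\kappa)<\frac45$ for every $i\ne*$. But (8) gives $\rho_\ell\ge1-4\kappa>\frac45$. So $\theta_{\ell,*}=\rho_\ell>0$, which proves the claim.

**Corners.** Every $\hat p_k$ is positive, so $\mathcal J=\emptyset$. For $\mathcal I=\operatorname{supp}\hat q$ we have $q^\circ(\mathcal I^c)\le\varepsilon+\kappa g\le2\kappa g$. By (3) and (7), $\mathcal C(\mathcal I)$ consists of a single leaf $\ell$, and $\phi_\ell\ge1-2\kappa\ge3/4$. By the claim, $\{(\ell,\hat\imath)\}$ is a certificate of size one. Lemma 4 gives the bound $u(d+1)$.

**Solutions.** Fix a leaf $\ell_0$. Restrict $E$ to the $u$ pairs $(\ell_0,i)$ and the $d$ pairs $(\ell,*)$ with $\ell\ne\ell_0$.

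If some $\ell\ne\ell_0$ has $\hat\phi_\ell>5\kappa$, take the first such leaf. Then $\phi_\ell>3\kappa$, so (8) forces $\theta_{\ell,*}=\rho_\ell>0$. We use the certificate $\{(\ell,*)\}$.

Otherwise $\phi_{\ell_0}\ge1-5\kappa d-2\kappa\ge3/4$, and we use $\{(\ell_0,\hat\imath)\}$. Lemma 4 gives the bound $u+d$.

Theorem 1 supplies both matching upper bounds. ∎

### C.5 Proof of Theorem 3

**Part (a).** Use the plain tree and write $t=t_0\ge2$. Reserve one leaf as a fallback with zero reward and zero costs.

There is a bipartite graph $G$ between the other $d$ leaves and the $K$ constraints that has at least $dK/2$ edges and no complete $t\times t$ subgraph. To see this, include each edge independently with probability $1/2$. By symmetry, the edge count is large enough with probability at least $1/2$. A complete $t\times t$ subgraph occurs with probability at most $(dK)^t2^{-t^2}\le4^{-t}<1/2$.

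Let $E$ consist of the edges of $G$ and the $d$ pairs $(\ell,*)$ for the non-fallback leaves. Then $|E|\ge(K+1)d/2$. Put $\omega=1/(12t)$ and
$$c_{k,\ell}=\begin{cases}\frac12+\omega(2\theta_{\ell,k}-1),&(\ell,k)\in G,\\0,&\text{otherwise.}\end{cases}$$
Leaf $\ell$ has mean costs $(g/g_\ell)c_{k,\ell}$, and every budget is $g/2$. The fallback is strictly feasible. After division by $g$, the LP becomes
$$\max\Big\{\sum_\ell\rho_\ell\phi_\ell:\ \sum_\ell c_{k,\ell}\phi_\ell\le\tfrac12\text{ for all }k,\ \phi\text{ a probability vector}\Big\},$$
and the tolerance becomes $\varepsilon'=\varepsilon/g\le\omega/4$. The value is at least $1-2\omega$: give this weight to a leaf with $\rho_\ell=1$ and the rest to the fallback.

Let $(\mathcal I,\mathcal J)$ be correct with witness $\phi$, and let $\mathcal C=\mathcal C(\mathcal I)$. By (3) and (7), $|\mathcal C|\le|\mathcal J|+1$ and $\phi(\mathcal C)\ge1-\varepsilon'$.

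*Case 1: $\mathcal J=\emptyset$.* Then $\mathcal C=\{\ell\}$ and $\rho_\ell\ge1-2\omega-2\varepsilon'>3/4$. For each edge $(\ell,k)$, approximate feasibility gives $c_{k,\ell}\le1/2+2\varepsilon'$, and hence $\theta_{\ell,k}\le3/4$. It follows that $\theta_{\ell,*}>0$. We use the certificate $\{(\ell,*)\}$.

*Case 2: $\mathcal J\ne\emptyset$.* Let $\mathcal J'$ consist of the first $\min(|\mathcal J|,t)$ elements of $\mathcal J$, and let $k$ be the first of them. Let $\mathcal C'$ be the set of leaves in $\mathcal C$ that are adjacent to every element of $\mathcal J'$. If $|\mathcal J|<t$, then $|\mathcal C'|\le|\mathcal C|\le t$. Otherwise $|\mathcal C'|<t$ by the choice of $G$.

Each constraint in $\mathcal J'$ has cost at least $1/2-\varepsilon'$, and every $c_{k',\ell}$ is at most $1/2+\omega$. So the leaves that are not adjacent to that constraint carry weight at most $2(\omega+\varepsilon')$. A union bound gives
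$$\phi(\mathcal C')\ge1-\varepsilon'-2t(\omega+\varepsilon')\ge1-3t\omega=\tfrac34.$$

Suppose that $\theta_{\ell,k}=0$ for every $\ell\in\mathcal C'$. Then the cost of constraint $k$ is at most
$$\tfrac34\big(\tfrac12-\omega\big)+\tfrac14\big(\tfrac12+\omega\big)=\tfrac12-\tfrac\omega2<\tfrac12-\varepsilon',$$
which contradicts $k\in\mathcal J$. Thus $\mathcal C'\times\{k\}$ is a certificate.

In both cases the certificate depends only on the output and has at most $t$ elements. Lemma 4 proves (a). We have not used reachability.

**Part (b).** Build the tree on $\lceil S/2\rceil$ states. Call the other $\lfloor S/2\rfloor$ states *sensors*. Every action at a sensor has zero reward and returns to the root. All costs are zero and all budgets are $1$.

The labels are $*$ and the sensors, and $E$ contains every pair of a leaf and a label. Hence
$$|E|=\big(\lceil S/2\rceil(A-1)+1\big)\big(\lfloor S/2\rfloor+1\big)\ge Sd/4.$$
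With $\kappa$ and $\beta$ as in Appendix C.4, leaf $\ell$ moves to sensor $s$ with probability $\beta(g/g_\ell)\theta_{\ell,s}$, and otherwise returns to the root. The bounds (7) and (8) remain valid.

Let $(\mathcal I,\mathcal J)$ be an $\varepsilon$-basis with witness $q$. No constraint is nearly binding, so $\mathcal J=\emptyset$, and $\mathcal I$ has one action at each of its states. As in the argument for corners, $\mathcal C(\mathcal I)=\{\ell\}$ with $\phi_\ell\ge1-2\kappa$. By (8), $\rho_\ell\ge1-4\kappa$ and $q(\ell)/g_\ell\ge1/2$.

Suppose that $\mathcal S(\mathcal I)$ contains a sensor, and let $s$ be the first one. The only leaf that can be reached using pairs in $\mathcal I$ is $\ell$. Reachability of $s$ therefore forces $\theta_{\ell,s}>0$, and we use the certificate $\{(\ell,s)\}$.

Otherwise every sensor $s$ has mass at most $q(\mathcal I^c)\le\varepsilon\le\kappa\gamma\beta g$. Its mass is also at least $\gamma\beta g\,\theta_{\ell,s}/2$. Thus $\theta_{\ell,s}\le2\kappa<\rho_\ell$ for every sensor, and so $\theta_{\ell,*}>0$. We use the certificate $\{(\ell,*)\}$. Lemma 4 proves (b).

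**The combined bound.** For a known kernel, it follows from (a). For an unknown kernel, (a) and (b) give $(S+K)d\le(4+2t_0)L_{\rm basis}$. The upper bound is Theorem 1. ∎

## Appendix D. Missing Proofs in Section 7

### D.1 Proof of Proposition 1

Treat the shared bits as internal randomness and take the instance from Theorem 2. Conditional on any value of the bits, each correct output has probability at most $2^j/(u(d+1))$. The two runs are conditionally independent, so the same quantity bounds their probability of agreeing on a correct output.

For the converse, replace $\operatorname{Round}$ in Algorithm 1 by $R_U$, where the shared bits select $U$ from $\{0,2^{-j},\dots,1-2^{-j}\}$. By Lemma 2, polynomially many samples make the error of each run's summary smaller than $\nu2^{-j-1}$, with probability at least $1-\delta$.

In that event, a rounded coordinate in either run can differ from that of the true summary $\zeta$ only if $\zeta_i/\nu+U$ is at distance less than $2^{-j-1}$ from an integer. For each coordinate this holds for at most one value of $U$. For all remaining values, both runs obtain $R_U(\zeta)$. By Appendix C.1, they then return the same $\varepsilon$-corner. ∎
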